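# Polytopic Matrix Factorization: Exponential Sample Lower Bounds and Recovery up to Four-Term Mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Polytopic Matrix Factorization (PMF) uses determinant maximization (Det-Max) to recover latent vectors in a known polytope from their linear mixtures. We ask how few latent vectors any identifiability condition for Det-Max could require. We study feature-based polytopes, which are defined by nonnegativity and $\ell_1$ constraints on subvectors. We construct identifiable polytopes of this kind in $\mathbb R^r$, with $O(r)$ facets, for which Det-Max needs $\Omega(3^{r/3}/r)$ latent vectors, however they are placed. A second family gives an exponential bound for polytopes that admit sufficiently scattered factors. The order $2^{\Theta(r)}$ is optimal. We then determine what polynomial sample sizes can achieve. For every feature-based polytope, with any number of constraints, $r^{O(1)}$ suitable samples force every Det-Max solution to recover the nonnegative components exactly and to combine at most four true components in each signed output. The number four cannot be reduced with subexponentially many samples. The main tool is a stability theorem for linear maps that preserve most of the volume of the polytope.

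## I. Introduction

Blind source separation and dictionary learning both seek a factorization $Y=HS$ in which neither factor is known. Such a factorization is informative when it is unique up to ordering and scaling. This uniqueness has to come from assumptions on the latent vectors, which are the columns of $S$.

In the PMF framework of Tatli and Erdogan [1], the latent vectors lie in a known polytope, and one selects the factorization that maximizes $\det(SS^T)$. They show that this criterion succeeds under two hypotheses. The polytope must have no linear symmetries other than signed permutations. The latent vectors must be sufficiently scattered around its maximum volume inscribed ellipsoid (MVIE). The second hypothesis replaces the older requirement that the data contain every vertex. A principal attraction of the framework is that nonnegativity and sparsity can be assigned to overlapping subvectors. The resulting domains are called feature-based polytopes in [3].

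Later work reduced the symmetry test to graph automorphism [2] and constrained both factors to polytopes [4]. For nonnegative models, there are robustness results under stronger scattering [6], and necessary and sufficient conditions for a different criterion [7]. Polynomial sample bounds are known for particular domains and source models, including cubes [8], simplices [9] and sparse dictionaries [5]. These results leave open a question raised by the generality of [1]: *can a better scattering condition make every identifiable polytope recoverable from a moderate number of samples?*

We show that it cannot, and we determine the strongest bound on mixing that survives. The contributions are as follows:

- We construct identifiable feature-based polytopes for which every Det-Max identifiable data set has exponential size. One family has $O(r)$ facets, and another admits sufficiently scattered factors.
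- We prove that, for every feature-based polytope, polynomially many samples leave only mixtures of at most four components. The bound is independent of the number of facets, and four is optimal.
- We deduce that the worst-case sample complexity of identifiable feature-based polytopes is $2^{\Theta(r)}$. We also give a class for which it is polynomial, although sufficient scattering can require $2^r$ samples there.

Several ingredients have precedents. The lower bound is a teaching argument in the sense of Goldman and Kearns [14], and its second family uses Jeroslow's parity argument [15]. Exact symmetries of sign-invariant norms are governed by reflection groups [10], and constraining them through $\{0,\pm1\}$-valued facet normals follows Brech, Ferenczi and Tcaciuc [11]. Here we must instead control maps that preserve the polytope only approximately in volume. We remove the dependence on the number of constraints with a continuous form of the isolation lemma [12], [13].

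Section II sets up the problem. Section III proves the lower bounds, and Section IV treats general feature-based polytopes. Section V gives two examples, and Section VI concludes. Table I lists the notation.

**Table I: Notation**

| Notation | Meaning |
|---|---|
| $[r]$, $e_i$ | $\{1,\dots,r\}$, the $i$th standard basis vector |
| $\lVert A\rVert_{\max}$ | largest absolute entry of $A$ |
| monomial matrix | invertible diagonal matrix times a permutation matrix |
| $\mathcal P\triangle\mathcal Q$ | symmetric difference |
| $u\lesssim v$ | $u\le r^c v$ for an absolute constant $c$ |

## II. The PMF Problem and Its Sample Complexity

### A. Model and Criterion

Let $Y=H_gS_g$, where $H_g$ has full column rank $r\ge2$. The columns of $S_g\in\mathbb R^{r\times N}$, called samples, lie in a full-dimensional polytope $\mathcal P$. We assume that $S_g$ has rank $r$, since otherwise $H_g$ is not determined. Every competing right factor then equals $AS_g$ for some $A$, and Det-Max becomes

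$$
\underset{A\in\mathbb R^{r\times r}}{\text{maximize}}\ \ |\det A|\qquad\text{subject to}\quad As\in\mathcal P\ \text{ for every sample } s. \tag{1}
$$

The feasible set is compact and contains $I$, which represents the true factorization.

**Definition II.1** (*Sample Complexity*). The factor $S_g$ is *Det-Max identifiable* if every optimal $A$ in (1) is monomial. We write $N^*(\mathcal P)$ for the least number of columns of such a factor.

A lower bound on $N^*(\mathcal P)$ applies to every possible sufficient condition for Det-Max identifiability.

### B. Identifiable Polytopes and Sufficient Scattering

**Definition II.2** (*Identifiable Polytope*). The polytope $\mathcal P$ is *identifiable* if every linear map with $A\mathcal P=\mathcal P$ is a signed permutation.

This is the criterion of [1, Theorem 6], taken as the definition in [2]. If the samples include all vertices, the optimal matrices are exactly the symmetries of $\mathcal P$. Thus $N^*(\mathcal P)$ is finite for every identifiable polytope.

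Let $\mathcal E$ be the MVIE of $\mathcal P$, and let a star on a set denote polarity about the center of $\mathcal E$. In [1], a factor $S$ is *sufficiently scattered* if

$$
\mathcal E\subset\operatorname{conv}(S)\subseteq\mathcal P,\qquad \operatorname{conv}(S)^*\cap\operatorname{bd}(\mathcal E^*)=\operatorname{ext}(\mathcal P^*). \tag{2}
$$

A vertex of $\mathcal P^*$ lies on $\operatorname{bd}(\mathcal E^*)$ exactly when the corresponding facet touches $\mathcal E$. Hence (2) can hold only if every facet touches $\mathcal E$. In that case the vertex matrix satisfies (2), because $\mathcal E^*$ is strictly convex.

### C. Feature-Based Polytopes

Partition $[r]$ into signed indices $\mathcal I_s$ and nonnegative indices $\mathcal I_+$. Let $\mathcal J$ be a family of subsets, called groups, that covers $[r]$. Singleton groups express range constraints. The associated *feature-based polytope* is

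$$
\mathcal P=\{x\in\mathcal K:\|x\|\le1\},\qquad \|x\|=\max_{J\in\mathcal J}\sum_{i\in J}|x_i|,
$$

where $\mathcal K=\{x:x_i\ge0\text{ for }i\in\mathcal I_+\}$. Note that $\|x\|_\infty\le\|x\|\le\|x\|_1$. The four special polytopes of [1] and its heterogeneous example all have this form.

**Definition II.3** (*Four-Mixing Matrix*). A matrix is *four-mixing* if it has the block form $B\oplus\Pi$ with respect to $(\mathcal I_s,\mathcal I_+)$, where

- $\Pi$ is a permutation matrix;
- $|\det B|=1$, and all entries of $B$ and $B^{-1}$ lie in $\{0,\pm\frac12,\pm1\}$; and
- every row and column of $B$ has at most four nonzero entries.

## III. Exponential Lower Bounds

### A. Construction

We begin with a polytope that has a nonmonomial symmetry and break this symmetry with a few extra groups. These groups have exponentially many possible positions, and each sample can exclude only a few of them.

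Fix $n\ge3$ and an even $m\ge2$. The signed components form $z\in\mathbb R^{2m}$. The nonnegative components are $x_{i,c}$, with $i\in[n]$ and $c\in\mathbb Z_d$, so $r=2m+dn$. For a word $w\in\mathbb Z_d^n$, put

$$
\ell_w(x)=\sum_{i=1}^n x_{i,w_i},\qquad \phi(z)=\max_{k\in[m]}\big(|z_{2k-1}|+|z_{2k}|\big).
$$

We use two families of parameters.

- **Family (a).** Take $d=3$, $\Gamma=\mathcal W=\mathbb Z_3^n$, $\kappa=2n+1$ and $\beta(x)=\max_{j\in[n]}\sum_{i\ne j}\sum_c x_{i,c}$.
- **Family (b).** Take $d=2$, and let $\Gamma$ and $\mathcal W$ be the words of even and odd weight, respectively. Take $\kappa=1$ and $\beta(x)=\max_{w\in\Gamma}\ell_w(x)$.

Assume $m\le|\mathcal W|$, and choose distinct words $w^1,\dots,w^m\in\mathcal W$. Define the feature-based polytope $\mathcal P$ by

$$
x\ge0,\qquad \phi(z)+\beta(x)\le1, \tag{3}
$$

$$
|z_{2k-1}|+|z_{2k}|+\ell_{w^k}(x)\le1,\qquad k\in[m]. \tag{4}
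$$

The competing solutions use the orthogonal matrix

$$
F=\frac12\begin{bmatrix}1&1&1&1\\1&1&-1&-1\\1&-1&1&-1\\1&-1&-1&1\end{bmatrix}.
$$

### B. The Lower Bound

**Theorem 1.** *In both families, $\mathcal P$ is identifiable. In Family (a) it has $3n+4m(n+1)$ facets, and in Family (b) it admits sufficiently scattered factors. Suppose that*

$$
N<\frac{3^n}{m(2n+1)}\ \text{ in Family (a)},\qquad N<\frac{2^{n-1}}{m}\ \text{ in Family (b)}. \tag{5}
$$

*Then, for every $S_g$ with $N$ columns and every optimal $A_*$, there is a permutation matrix $\Pi$ such that $(F\oplus\dots\oplus F\oplus\Pi)A_*$ is also optimal. In particular, $S_g$ is not Det-Max identifiable.*

*Proof.* The proof has four steps.

**The first step:** *We list the facets and show that $\mathcal P$ is identifiable.*

Let $\mathcal U_k=\{\pm e_{2k-1}\pm e_{2k}\}$ and $\mathcal U=\bigcup_k\mathcal U_k$. Using the $0/1$ vectors in their definitions, write $\beta(x)=\max_{v\in\mathcal V}\langle v,x\rangle$ and $\ell_{w^k}(x)=\langle v_k,x\rangle$. Apart from $x\ge0$, the inequalities of $\mathcal P$ are $\langle u,z\rangle+\langle v,x\rangle\le1$, with $(u,v)$ in

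$$
\mathcal N=(\mathcal U\times\mathcal V)\cup\bigcup_k(\mathcal U_k\times\{v_k\}).
$$

The vectors in $\mathcal V\cup\{v_1,\dots,v_m\}$ have pairwise incomparable supports. For $a\in\mathcal N$, the point $a/\|a\|_1$ is therefore tight for $a$ and strict for all other members of $\mathcal N$. This remains true when its zero $x$-entries are made slightly positive. Hence every member of $\mathcal N$ defines a facet. So does every nonnegativity constraint, which gives the facet count.

Suppose $A\mathcal P=\mathcal P$. The map $A$ permutes the facets through the origin, and every $x_{i,c}$ has maximum $1$ on $\mathcal P$. Thus $A(z,x)=(Bz+Ex,\Pi x)$ for a permutation matrix $\Pi$. Since $D(z,x)=(-z,x)$ is a symmetry, so is

$$
A^{-1}DAD:(z,x)\mapsto(z-2B^{-1}Ex,\ x).
$$

The powers of a symmetry are bounded, so $E=0$.

Now $A^T=B^T\oplus\Pi^T$ permutes $\mathcal N$. Each $v\in\mathcal V$ occurs in $4m\ge8$ members of $\mathcal N$, whereas each $v_k$ occurs in four. Therefore $B^T$ permutes the sets $\mathcal U_k$. It then permutes the edge midpoints of the squares $\operatorname{conv}(\mathcal U_k)$. These are the vectors $\pm e_i$, so $A$ is a signed permutation.

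**The second step:** *For each $x\ge0$, at most $\kappa$ words $w\in\mathcal W$ satisfy $\ell_w(x)>\beta(x)$.*

In Family (a), put $y_i=\sum_c x_{i,c}$. The inequality reads

$$
\sum_i(y_i-x_{i,w_i})<\min_j y_j.
$$

It forces every $y_i$ to be positive. With $p_{i,c}=x_{i,c}/y_i$, it also gives

$$
\sum_i(1-p_{i,w_i})<1. \tag{6}
$$

The point $p$ lies in a product of $n$ triangles, whose vertices correspond to words. By Carathéodory's theorem, $p$ is a convex combination of at most $2n+1$ vertices. The left side of (6) is the corresponding average Hamming distance from $w$ to these words. Thus $w$ must be one of them.

In Family (b), take two distinct odd words and exchange one letter at which they differ. This produces two even words with the same sum of $\ell$-values. That sum is at most $2\beta(x)$, so the two odd words cannot both exceed $\beta(x)$.

**The third step:** *We construct a second optimal solution.*

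For a word $\gamma$, define $(\Pi_\gamma x)_{i,c}=x_{i,c+\gamma_i}$. If $\gamma\in\Gamma$, then

$$
\beta(\Pi_\gamma x)=\beta(x),\qquad \ell_w(\Pi_\gamma x)=\ell_{w+\gamma}(x),\qquad \mathcal W+\gamma=\mathcal W.
$$

Call $\gamma\in\Gamma$ excluded if $\ell_{w^k+\gamma}(x)>\beta(x)$ for some $k$ and some column $(z,x)$ of $A_*S_g$. By the second step, at most $Nm\kappa$ words are excluded. By (5), we can choose a $\gamma$ that is not.

The matrix $F$ permutes the four linear forms $z_1\pm z_2$ and $z_3\pm z_4$. Since $|s|+|t|=\max|s\pm t|$, the map $F\oplus\dots\oplus F$ preserves $\phi$. Hence $T=F\oplus\dots\oplus F\oplus\Pi_\gamma$ preserves (3). For the image of a column $(z,x)$ of $A_*S_g$, the left side of (4) is at most

$$
\phi(z)+\ell_{w^k+\gamma}(x)\le\phi(z)+\beta(x)\le1.
$$

So $TA_*$ is feasible, and it is optimal because $|\det T|=1$. As $T$ is not monomial, $A_*$ and $TA_*$ cannot both be monomial.

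**The fourth step:** *In Family (b), every facet touches the MVIE.*

Let $\mathcal P_0$ be defined by (3) alone. Let $\mathcal P_1$ be defined by $x\ge0$ and $\phi(z)+\ell_w(x)\le1$ for all words $w$. Then $\mathcal P_1\subseteq\mathcal P\subseteq\mathcal P_0$.

By uniqueness, the MVIE $\mathcal E$ of $\mathcal P_0$ is invariant under $\Pi_\gamma$ for even $\gamma$. In the coordinates $z$, $x_{i,0}+x_{i,1}$ and $t_i=x_{i,0}-x_{i,1}$, these maps change the signs of an even number of the $t_i$. Since $n\ge3$, the center of $\mathcal E$ has $t=0$, and its quadratic form has no cross term involving any $t_i$. Thus $\mathcal E$ is invariant under every $\Pi_\gamma$. It follows that $\mathcal E\subseteq\mathcal P_1$, so $\mathcal E$ is the MVIE of all three polytopes.

The symmetries of $\mathcal P_1$ are transitive on its nonnegativity facets and on its remaining facets. If $\mathcal E$ missed either class, a small translation along $\pm(0,\mathbf 1)$ would move it into the interior, contradicting maximality. Hence $\mathcal E$ touches all facet hyperplanes of $\mathcal P_1$, which include those of $\mathcal P$. By Section II-B, sufficiently scattered factors exist. ∎

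For $m=2$, Family (a) has fewer than $4r$ facets and satisfies

$$
N^*(\mathcal P)\ge\frac{3^{(r-4)/3}}{2r},
$$

while Family (b) satisfies $N^*(\mathcal P)\ge2^{r/2-4}$. The choices $m\in\{2,4,6\}$ in Family (a) cover every large dimension. Taking $m$ to be a large constant multiple of $n$ keeps the bound exponential and makes the fraction of mixed components arbitrarily close to one. We do not claim that Family (a) admits sufficiently scattered factors.

## IV. General Feature-Based Polytopes

The failure in Theorem 1 mixes four components at a time. We now show that polynomially many samples exclude anything worse.

Let $\mathcal P$ be any feature-based polytope. Let $X$ be uniform on $\mathcal P$, and put $\Theta=X/\|X\|$ and $\nu(\cdot)=\operatorname{vol}(\cdot)/\operatorname{vol}(\mathcal P)$. Write $a(x)$ for the gradient of $\|\cdot\|$. It exists almost everywhere, belongs to $\{0,\pm1\}^r$ and satisfies $\langle a(x),x\rangle=\|x\|$. The following theorem is proved in Appendix B.

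**Theorem 2** (*Stability*). *There is an absolute constant $C$ with the following property. Suppose that $A$ is invertible, $0<\delta\le r^{-C}$ and $\nu(\mathcal P\triangle A^{-1}\mathcal P)\le\delta$. Then some four-mixing matrix $A_0$ satisfies*

$$
\|A-A_0\|_{\max}\le r^C\delta,\qquad \Pr\big[A_0^Ta(AX)\ne a(X)\big]\le r^C\sqrt\delta .
$$

Because the first bound is linear in $\delta$, boundary samples yield an exact conclusion.

**Theorem 3.** *There is an absolute constant $C$ such that, for every feature-based polytope and every $N\ge r^C$, each of the following holds with probability at least $1-1/N$.*

1. *If the samples are $N$ independent copies of $X$, every optimal $A$ is within $r^C(\log N)/N$ of a four-mixing matrix, entrywise.*
2. *If the samples are $N$ independent copies of $\Theta$, together with those vectors $\pm e_i$ that lie in $\mathcal P$, every optimal $A$ is four-mixing. In particular, the true factorization is optimal.*

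*Proof.* The proof has three steps. Put $\delta=10r^3(\log_2N)/N$. By the choice of $C$, we may assume that $\delta$ is below any fixed negative power of $r$.

**The first step:** *Every optimal matrix preserves most of the volume.*

We use the following bound from [16], which applies to semialgebraic families. Suppose a family of sets cuts at most $g$ different subsets from any $2N$ points, and $\delta N\ge8$. Then $N$ independent samples meet every member of probability greater than $\delta$, except with probability at most $2g\,2^{-\delta N/2}$.

Apply this to the sets $\{x:Ax\notin\mathcal P\}$. The polytope is given by at most $3^r+r\le4^r$ inequalities. On $2N$ points, the subset is determined by the signs of at most $h=2N4^r$ affine functions of $A\in\mathbb R^{r^2}$. Counting the faces of a hyperplane arrangement gives $g\le(2h+1)^{r^2}\le N^{4r^3}$. The exceptional probability is thus at most $1/N$.

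Outside this event, every feasible $A$ satisfies $\Pr[AX\notin\mathcal P]\le\delta$ in part 1. In part 2, it satisfies the stronger bound $\Pr[A\Theta\notin\mathcal P]\le\delta$. An optimal $A$ also has $\nu(A^{-1}\mathcal P)\le1$, so $\nu(\mathcal P\triangle A^{-1}\mathcal P)\le2\delta$. Theorem 2 now proves part 1.

For part 2, take $A_0$ from Theorem 2 and write $A=A_0(I+Z)$, where $\zeta=\|Z\|_{\max}\lesssim\delta$. Suppose that $\zeta>0$, and magnify the error by setting

$$
M=I+\frac{\sqrt\delta}{\zeta}Z.
$$

**The second step:** *We show that $\Pr[MX\notin\mathcal P]\lesssim\delta$.*

The samples $\pm e_i$ force each row of $A$ indexed by $\mathcal I_+$ to vanish on $\mathcal I_s$ and be nonnegative on $\mathcal I_+$. The same holds for $I+Z=A_0^{-1}A$. It also holds for $M$, whose diagonal entries are at least $1-\sqrt\delta$. Hence $M\mathcal K\subseteq\mathcal K$.

Except with probability $\lesssim\sqrt\delta$, we have both $A_0^Ta(AX)=a(X)$ and $\|AX\|\le\|X\|$. In that case,

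$$
\|X\|\ge\langle a(AX),A_0(I+Z)X\rangle=\|X\|+\langle a(X),ZX\rangle. \tag{7}
$$

Put $\eta=r^2\sqrt\delta$, so that $\|Mx-x\|_1\le\eta$ on $\mathcal P$. By Lemma 1(ii) in Appendix A, $\|MX\|=\langle a(X),MX\rangle$ except with probability $6r^2\eta$. Together with (7), this gives

$$
\Pr\big[\|M\Theta\|>1\big]=\Pr\big[\|MX\|>\|X\|\big]\lesssim\sqrt\delta .
$$

We always have $\|M\Theta\|\le1+\eta$. Moreover, $\|X\|$ is independent of $\Theta$ and has distribution function $t^r$. Therefore

$$
\Pr[MX\notin\mathcal P]\le\Pr\big[\|M\Theta\|>1\big]\cdot\Pr\big[\|X\|>(1+\eta)^{-1}\big]\lesssim\sqrt\delta\cdot r\eta\lesssim\delta .
$$

**The third step:** *We apply Theorem 2 to $M$.*

If $r\|W\|_{\max}\le\frac12$, the power series of the logarithm gives

$$
|\log\det(I+W)-\operatorname{tr}W|\le r^2\|W\|_{\max}^2. \tag{8}
$$

Since $\det(I+Z)=|\det A|\ge1$, we get $\operatorname{tr}Z\ge-r^2\zeta^2$. A second use of (8) gives $\log\det M\ge-r^2(\zeta\sqrt\delta+\delta)$. Consequently,

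$$
\nu(\mathcal P\triangle M^{-1}\mathcal P)=\frac1{\det M}-1+2\Pr[MX\notin\mathcal P]\lesssim\delta .
$$

By Theorem 2, every entry of $M$ is at distance $\lesssim\delta$ from $\frac12\mathbb Z$. By construction, some entry is at distance exactly $\sqrt\delta$. This is impossible for our choice of $C$. Hence $Z=0$ and $A=A_0$. ∎

The number four is optimal. For the polytopes of Theorem 1, whenever (5) holds and the true factorization is optimal, so is one in which every signed output combines four true components with equal weights in absolute value.

**Corollary 1.** *There is an absolute constant $C$ such that every feature-based polytope satisfies the following.*

1. *If $\mathcal P$ is identifiable, then $N^*(\mathcal P)\le5^r+r^C$. The largest sample complexity of an identifiable feature-based polytope in $\mathbb R^r$ is therefore $2^{\Theta(r)}$.*
2. *If every set of at most three signed indices lies in a group, then $N^*(\mathcal P)\le r^C$.*

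*Proof.* Start from a sample set for which part 2 of Theorem 3 holds. Adding samples keeps the optimal value equal to $1$. Every optimal $A$ thus remains four-mixing and satisfies $\|Ae_i\|\le1$ for all $i$.

For part 1, add a maximizer of $\langle b,\cdot\rangle$ over $\mathcal P$ for each $b\in\{0,\pm\frac12,\pm1\}^r$. If $u$ is a signed indicator vector of a group, then $A^Tu$ is one of these vectors $b$. Feasibility gives $\langle u,Ax\rangle\le1$ on all of $\mathcal P$. Hence $A\mathcal P\subseteq\mathcal P$, with equality by volume, so $A$ is a signed permutation. The matching lower bound is Theorem 1.

For part 2, suppose a column of $A$ has $\ell_1$ norm greater than $1$. Then at most three of its entries, all at signed indices, already have absolute sum greater than $1$. This contradicts $\|Ae_i\|\le1$. Hadamard's inequality and $|\det A|=1$ now force $A$ to be a signed permutation. ∎

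## V. Examples

### A. Sufficient Scattering Can Be Exponentially Wasteful

Let $r\ge4$, let all components be signed, and take all subsets of size $r-1$ as groups. Corollary 1 gives $N^*(\mathcal P)\le r^C$. By symmetry, the MVIE is the ball of radius $1/\sqrt{r-1}$, and it touches every facet.

Suppose that $\operatorname{conv}(S)$ contains this ball. Fix $\sigma\in\{\pm1\}^r$, and put $w_\varepsilon=(\sigma_1,\dots,\sigma_{r-1},\varepsilon\sigma_r)$. The maximum of $\langle w_\varepsilon,\cdot\rangle$ on the ball exceeds $1$. Some sample $s$ therefore satisfies $\langle w_\varepsilon,s\rangle>1$ for arbitrarily small $\varepsilon>0$. This forces

$$
\sum_{i<r}\sigma_is_i=\sum_{i<r}|s_i|=1,\qquad \sigma_rs_r>0.
$$

The group omitting $i$ gives $|s_i|\ge|s_r|>0$, so $s$ has sign pattern $\sigma$. Thus sufficiently scattered factors exist, but each has at least $2^r$ columns.

### B. Without Feature Structure, All Components Can Be Mixed

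Let $w=(1,2,\dots,r)$ and $0<\varepsilon<1$, and cut one corner from the cube:

$$
\mathcal Q=\{x\in[-1,1]^r:\langle w,x\rangle\le\|w\|_1-\varepsilon\}.
$$

A linear symmetry of $\mathcal Q$ permutes the pairs of opposite facets and fixes the remaining facet. It is therefore a signed permutation fixing $w$, hence the identity. So $\mathcal P=L\mathcal Q$ is identifiable for every invertible $L$, and it has $2r+1$ facets.

Choose $L$ generically, so that $T_\sigma=L\operatorname{diag}(\sigma)L^{-1}$ has no zero entry for any sign vector $\sigma\ne\pm\mathbf 1$. If $s\in\mathcal P$ and $T_\sigma s\notin\mathcal P$, then $\|L^{-1}s-\sigma\|_\infty<\varepsilon$. Each point thus excludes at most one $\sigma$. If $N<2^r-2$ and $A_*$ is optimal, then $T_\sigma A_*$ is also optimal for some $\sigma\ne\pm\mathbf 1$. Theorem 3 therefore cannot extend to all identifiable polytopes, even with four replaced by $r-1$.

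## VI. Conclusion

No scattering condition can give Det-Max identifiability from subexponentially many samples for all identifiable polytopes. This remains true for feature-based polytopes with linearly many facets. Within the feature-based class, polynomially many samples reduce the ambiguity to mixtures of four signed components, and any further reduction has exponential worst-case cost.

The exponent $C$ obtained from our proofs is large, and we have not optimized it. The base of the worst-case exponential lies between $3^{1/3}$ and $5$. Our results concern global optima of Det-Max in the noiseless model. They neither provide an efficient algorithm nor restrict other factorization criteria.

## Appendix A: Volume Estimates

Let $\mathcal Q$ be a compact convex set containing the origin, with radial function $\rho(\theta)=\max\{t\ge0:t\theta\in\mathcal Q\}$. Integration along rays gives

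$$
\nu(\mathcal Q\cap\mathcal K)=\mathbb E\,\rho(\Theta)^r,\qquad \nu(\mathcal P\triangle\mathcal Q)\ge\mathbb E\,|1-\rho(\Theta)^r|. \tag{9}
$$

Call $x$ *$\eta$-regular* if, for every $i$, the segment $[x-\eta e_i,x+\eta e_i]$ lies in $\mathcal P$ and the norm is affine on it.

**Lemma 1.** *Every feature-based polytope has the following properties.*

*(i) Its projection along one coordinate has volume at most $r\operatorname{vol}(\mathcal P)$. Its projection along two coordinates has volume at most $r^2\operatorname{vol}(\mathcal P)$.*

*(ii) Except with probability at most $6r^2\eta$, the point $X$ is $\eta$-regular, and $\|y\|=\langle a(X),y\rangle$ whenever $\|y-X\|_1\le\eta$.*

*(iii) $\Pr[a_i(X)\ne0]\ge1/r$ for every $i$.*

*(iv) The matrix $\Sigma=\mathbb E\,XX^T$ satisfies $\Sigma\succeq I/(32r^3)$.*

*Proof.* (i) The projection along $e_i$ equals the section $x_i=0$. The polytope contains the pyramid over this section with apex $e_i$. This proves the first bound, and repeating the argument inside the section proves the second.

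(ii) On a line parallel to $e_i$, the norm is convex with slopes in $\{0,\pm1\}$, so it has at most two breakpoints. The points of a chord within $\eta$ of a breakpoint or an endpoint have total length at most $6\eta$. Apply (i) and sum over $i$. At a regular point $x$ where the gradient exists, the norm agrees with $\langle a(x),\cdot\rangle$ at all points $x\pm\eta e_i$. The norm is convex and dominates this linear function, so the two agree on the convex hull of these points.

(iii) For $D_t=I+te_ie_i^T$ with $t\ge0$, equation (9) gives $\mathbb E\|D_t\Theta\|^{-r}=1/(1+t)$. The difference quotients at $t=0$ are bounded, so differentiation yields $\mathbb E[a_i(\Theta)\Theta_i]=1/r$. Now use $|\Theta_i|\le1$ and $a(\Theta)=a(X)$.

(iv) By (i), $\Pr[|\langle w,X\rangle|\le\tau]\le2r\tau/\|w\|_\infty$ for $w\neq0$. Taking $\tau=\|w\|_\infty/(4r)$ gives $w^T\Sigma w\ge\|w\|_\infty^2/(32r^2)$. ∎

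## Appendix B: Proof of Theorem 2

Write $U\approx V$ if every entry of $U-V$ has absolute value $\lesssim\delta$. We assume finitely many times that $\delta$ is below a fixed negative power of $r$. Put $\mathcal Q=A^{-1}\mathcal P$. The proof has six steps.

**The first step:** *The entries of $A$ and $A^{-1}$ are at most $4r$ in absolute value.*

Since $|\nu(\mathcal Q)-1|\le\delta$, we have $|\det A|\approx1$ and $\nu(\mathcal P\triangle A\mathcal P)\le2\delta$. Thus $A^{-1}$ satisfies the hypothesis with $2\delta$, and each conclusion below applies to it as well.

Suppose $y\in\mathcal Q$ and $\|y\|_\infty>4r$. The set

$$
\Big(1-\frac1{2r}\Big)(\mathcal P\cap\mathcal Q)+\frac{y}{2r}
$$

lies in $\mathcal Q\setminus\mathcal P$ and has measure at least $(1-\delta)/2>\delta$, a contradiction. Hence $\mathcal Q$, and likewise $A\mathcal P$, lies in $[-4r,4r]^r$. The claim follows because $e_i\in\mathcal P$.

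**The second step:** *The transpose of $A$ approximately matches most facet normals.*

The radial function of $\mathcal Q$ at $\Theta$ is $1/\|A\Theta\|$ if $A\Theta\in\mathcal K$, and $0$ otherwise. In both cases,

$$
\big|\|A\Theta\|-1\big|\le(1+\|A\Theta\|)\,|1-\rho(\Theta)^r|.
$$

Put $\Delta(x)=\|Ax\|-\|x\|$. Since $\|A\Theta\|\le4r^2$, equation (9) and homogeneity give $\mathbb E|\Delta(X)|\lesssim\delta$.

The convex function $\|Ax\|$ has gradient $A^Ta(Ax)$. At almost every $\eta$-regular point, we therefore have

$$
\Delta(x\pm\eta e_i)-\Delta(x)\ge\pm\eta\big(A^Ta(Ax)-a(x)\big)_i.
$$

The absolute value of the right side is thus at most $|\Delta(x)|+|\Delta(x+\eta e_i)|+|\Delta(x-\eta e_i)|$. The translated points lie in $\mathcal P$, so the $\nu$-integral of this bound over the regular points is at most $3\mathbb E|\Delta(X)|$. Lemma 1(ii) and Markov's inequality give, for an absolute constant $c$ and all $\eta,\tau>0$,

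$$
\Pr\big[\|A^Ta(AX)-a(X)\|_\infty>\tau\big]\le6r^2\eta+\frac{r^c\delta}{\eta\tau}. \tag{10}
$$

Take $\eta=1/(100r^3)$ and $\tau=100r^{c+1}\delta/\eta$. We obtain a set $\Omega$ with $\nu(\Omega)\ge1-1/(10r)$ and the following properties. For $x\in\Omega$, both $x$ and $Ax$ are interior points of $\mathcal P$ at which the norm is differentiable, and

$$
A^Ta(Ax)\approx a(x). \tag{11}
$$

**The third step:** *Each signed row of $A$ is close to a vector in $\{0,\pm\frac12,\pm1\}^r$.*

For $j\in\mathcal I_s$, let $D_j$ change the sign of coordinate $j$. The sets $A\Omega$ and $D_jA\Omega$ lie in $\mathcal P$, and each has measure at least $1-1/(5r)$. By Lemma 1(iii), their intersection contains a point $y$ with $a_j(y)\ne0$. Then $a(y)-a(D_jy)=\pm2e_j$. Subtracting two instances of (11) shows that $2A^Te_j\approx u-u'$ for some $u,u'\in\{0,\pm1\}^r$.

**The fourth step:** *Each nonnegative row of $A$ is close to a multiple of a coordinate vector.*

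Fix $i\in\mathcal I_+$, and let

$$
\mathcal T=\Big(1-\frac1{2r}\Big)\{x\in\mathcal P\cap\mathcal Q:x_i<5\delta\}\subseteq\mathcal P\cap\mathcal Q.
$$

Chords of $\mathcal P$ parallel to $e_i$ start at $x_i=0$ and have length at most $1$. Hence $\Pr[X_i<5\delta]\ge5\delta$, and $\nu(\mathcal T)\ge2\delta$. The translate $\mathcal T-5\delta e_i$ misses $\mathcal P$. Therefore $x-5\delta e_i\notin\mathcal Q$ on a subset of $\mathcal T$ of measure at least $\delta$.

For these points,

$$
\|A(x-5\delta e_i)\|\le1-\frac1{2r}+20r^2\delta\le1,
$$

so the violated constraint is a nonnegativity constraint. Thus there is one index $j=j(i)\in\mathcal I_+$ for which

$$
\{x\in\mathcal P:\ 0\le x_i<5\delta,\ \ 0\le(Ax)_j\le20r\delta\}
$$

has measure at least $\delta/r$.

Let $k\ne i$ and $A_{jk}\ne0$. Each plane parallel to $e_i$ and $e_k$ meets this set in area at most $100r\delta^2/|A_{jk}|$. Lemma 1(i) then gives $|A_{jk}|\le100r^4\delta$. Hence row $j$ is $\approx A_{ji}e_i^T$.

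By the bound on $A^{-1}$, every row of $A$ has an entry of absolute value at least $1/(4r^2)$. In row $j(i)$, this can only be $A_{ji}$. Consequently, $i\mapsto j(i)$ is a permutation of $\mathcal I_+$.

**The fifth step:** *We round $A$ to a block diagonal matrix.*

The vectors $X$ and $AX$ are uniform on subsets of $[-4r,4r]^r$ whose symmetric difference has measure at most $2\delta$. Their second moments satisfy $A\Sigma A^T\approx\Sigma$, and so

$$
A\Sigma\approx\Sigma A^{-T}. \tag{12}
$$

By sign symmetry, $\Sigma$ is block diagonal with respect to $(\mathcal I_s,\mathcal I_+)$, and its signed block is diagonal. The fourth step, applied to $A^{-1}$, shows that the $(\mathcal I_s,\mathcal I_+)$ block of $A^{-T}$ is $\approx0$. By (12) and Lemma 1(iv), the same holds for $A$.

For $i\in\mathcal I_+$ and $j=j(i)$, column $i$ of $A$ is therefore $\approx A_{ji}e_j$. By Lemma 1(iii), we can choose $x\in\Omega$ with $a_i(x)=1$. Equation (11) gives $A_{ji}a_j(Ax)\approx1$. Since $a_j(Ax)\in\{0,1\}$, we get $A_{ji}\approx1$.

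Together with the third step, this shows that $A\approx A_0=B_0\oplus\Pi_0$. Here $\Pi_0$ is a permutation matrix, and $B_0$ has entries in $\{0,\pm\frac12,\pm1\}$. Likewise, $A^{-1}\approx A_1=B_1\oplus\Pi_1$, of the same form.

**The sixth step:** *The matrix $A_0$ is four-mixing and matches most normals exactly.*

We have $A_0A_1\approx I$, and its entries lie in $\frac14\mathbb Z$. Hence $A_1=A_0^{-1}$. The integers $\det(2A_0)$ and $\det(2A_1)$ have product $4^r$, so $|\det A_0|$ is an integer power of $2$. Since $A_1A\approx I$, equation (8) gives $|\det A_0|\approx|\det A|\approx1$. Thus $|\det A_0|=1$.

For signed indices $i$ and $j$, equation (12) gives

$$
(B_0)_{ji}\,\Sigma_{ii}\approx\Sigma_{jj}\,(B_1)_{ij}.
$$

By Lemma 1(iv), the entries $(B_0)_{ji}$ and $(B_1)_{ij}$ are either both zero, or both nonzero with the same sign. In the latter case their product is at least $\frac14$. Since $B_1=B_0^{-1}$, these products sum to $1$ over $i$ for fixed $j$, and also over $j$ for fixed $i$. Every row and column of $B_0$ therefore has at most four nonzero entries.

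Finally, take $\eta=\sqrt\delta$ and $\tau=\frac14$ in (10). Except with probability $\lesssim\sqrt\delta$, every entry of $A_0^Ta(AX)-a(X)$ has absolute value below $\frac12$. These entries lie in $\frac12\mathbb Z$, so they vanish. ∎
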